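# On a Dimension-Free Cover–Hart Inequality for the Condensed Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error and the storage of Hart's condensed nearest neighbor rule, which keeps a training point only if the points kept so far misclassify it. Hart asked about both quantities in 1968. For every distribution with a density on $\mathbb R^d$, we prove that the asymptotic error and stored fraction are at most $C\sqrt{R^*}$, where $R^*$ is the Bayes error and $C$ is an absolute constant. The square root is best possible, and the density assumption cannot be dropped. We also determine the dependence on the dimension. At noise level $p$, both quantities equal $\min\{\sqrt p,(4/3)^{d/2}p\}$ up to fixed powers of $\log(1/p)$, uniformly in $d$ and $p$. The main tool is an inequality for two random points in an arbitrary convex body.

## 1 Introduction

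A nearest neighbor classifier must keep its training set in memory and search it for every prediction. Condensing methods reduce this cost by selecting a subset that still classifies all training points correctly. The original method is the *condensed nearest neighbor* (CNN) rule of Hart (1968). It cycles through the data and stores each point on which the current classifier errs. Its descendants include the reduced rule (Gates, 1972), IB2 (Aha et al., 1991) and the fast condensed rule (Angiulli, 2007).

The uncondensed rule has a classical guarantee: in every dimension, its asymptotic error is at most $2R^*$ (Cover and Hart, 1967; Devroye, 1981). Hart asked how much storage condensing saves in expectation, and how much error it adds. The Cover–Hart argument does not answer this, because CNN selects points by their labels. The label of the nearest stored point is no longer a fresh draw from the local label distribution.

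This paper answers the two questions in the large-sample limit, with bounds that are uniform in the dimension. Uniformity is the main difficulty. A mislabeled point causes CNN to store many correctly labeled points around it. Counting these by the Kabatiansky–Levenshtein packing bound gives a factor of about $1.32^d$, whereas we show that the true factor at low noise is about $1.155^d$. When $d$ is proportional to $\log(1/p)$, this difference changes the exponent of the noise level $p$.

### 1.1 Summary of Contributions

- We prove a Cover–Hart inequality for CNN. Its asymptotic error and stored fraction are at most $C\sqrt{R^*}$ for every density, dimension and number of classes. No smoothness is assumed, and the bound is sharp up to the value of $C$.

- We show that a density is needed. There are atomless distributions with arbitrarily small Bayes error on which CNN has error at least $1/100$ for infinitely many sample sizes.

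- We give upper and lower bounds that match up to logarithmic factors for all dimensions and noise levels at once. They identify a critical dimension, $\log(1/p)/\log(4/3)$. Below it, the error grows by a factor of about $2/\sqrt3$ per dimension. Above it, the error stays near $\sqrt p$.

- We prove that a uniformly random new site in any bounded Voronoi cell takes, on average, at least a fraction $c\,d^{-4}(3/4)^{d/2}$ of the cell.

### 1.2 Related Work

The closest earlier analysis of Hart's algorithm is by Christiansen (2013). He identifies CNN with a kernel perceptron and bounds its storage by a margin of the training set. He also notes that the storage of the online version grows linearly when the classes overlap. To our knowledge, no upper bound on the asymptotic error or stored fraction of CNN in terms of $R^*$ has been published.

Finding a smallest consistent subset is NP-hard (Wilfong, 1991). Gottlieb et al. (2014) give an approximation algorithm in terms of margin and doubling dimension. Flores-Velazco and Mount (2019) bound the output size of other heuristics by the angular separation of selected points, an argument we use for one lower-order term. These bounds concern a fixed training set and depend exponentially on the dimension.

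Statistical guarantees are known for other rules. Wilson (1972) studies editing, which discards suspect points. Hanneke et al. (2021) and Györfi and Weiss (2021) obtain consistency by relabeling prototypes with majority votes. Gottlieb et al. (2023) prove consistency of weighted condensing for noiseless labels.

Our proofs use several known techniques. We bound error by storage with the leave-one-out argument of Vapnik and Chervonenkis (1974). We count selected points by summing a bound on the expected loss, as Haimovich et al. (2024) do for loss-based stochastic gradient descent. Separated subsets of a sample are bounded by the container method of Kleitman and Winston (1982), in a spectral form similar to that of Alon and Rödl (2005). The spectral input is the minimum of a Bessel function, as in de Oliveira Filho and Vallentin (2010). The convex body inequality uses arguments of Borell (1974) and Sidelnikov (1974).

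## 2 Problem Statement

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is finite. Distances are Euclidean.

CNN starts by storing the first point. It then examines the points in cyclic order. An unstored point is stored if its label differs from that of its nearest stored point, which we call its *parent*. The algorithm stops when a full cycle adds nothing. Let $S_n$ be the final set of stored indices, and let $g_n$ be the nearest neighbor classifier on these points. We study
$$
R_n=\mathbb P(g_n(X)\ne Y)\qquad\text{and}\qquad s_n=\frac{\mathbb E|S_n|}{n}.
$$

**Additional Assumptions and Notation.** Except in Theorem 3.2, the law $\mu$ of $X$ has a density $f$, so distance ties have probability zero. Let $g^*$ be a Bayes classifier, $p(x)=\mathbb P(Y\ne g^*(x)\mid X=x)$ and $R^*=\mathbb E\,p(X)$. A point is *noisy* if its label differs from that given by $g^*$, and *clean* otherwise. We write
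$$
V=(4/3)^{d/2},\qquad \psi_d(p)=\min\{\sqrt p,\,Vp\},\qquad \ell(p)=\log(e/p).
$$
Products of $\psi_d(p)$ with powers of $\ell(p)$ are zero at $p=0$. Logarithms are natural, and $|\cdot|$ denotes volume or cardinality. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on $d$.

## 3 Error and Storage Guarantees

We first state the dimension-free bound and then the dependence on the dimension. All proofs are in the Appendix.

### 3.1 A Dimension-Free Bound

**Theorem 3.1.** *For every $d$ and every distribution for which $X$ has a density,*
$$
\limsup_{n\to\infty}R_n\le\limsup_{n\to\infty}s_n\le C\,\mathbb E\sqrt{p(X)}\le C\sqrt{R^*}.
$$
*Moreover, if $(4/3)^d\,p(X)\ge\ell(p(X))^2$ almost surely, then $\liminf_n R_n\ge c\,\mathbb E\sqrt{p(X)}$.*

The second statement applies to any constant noise level once $d$ is large. Hence the worst asymptotic error of CNN, over all dimensions and all distributions with a density and Bayes error $R^*$, has order exactly $\sqrt{R^*}$.

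The Cover–Hart bound needs no density. Theorem 3.1 does.

**Theorem 3.2.** *For every sufficiently small $p>0$, there are a dimension $d$ and a distribution on $\mathbb R^d\times\{0,1\}$, with $X$ atomless and $R^*=p$, such that $\limsup_n R_n\ge1/100$.*

On this distribution, the uncondensed rule has error $2p(1-p)$ for every $n$.

### 3.2 Dependence on the Dimension

**Theorem 3.3.** *For every $d$ and every distribution for which $X$ has a density, all limit points of the sequences $R_n$ and $s_n$ lie between*
$$
c\,\mathbb E\big[\psi_d(p(X))\,\ell(p(X))^{-12}\big]\qquad\text{and}\qquad C\,\mathbb E\big[\psi_d(p(X))\,\ell(p(X))^{5}\big].
$$

Taking logarithms gives the exact exponent under constant noise.

**Corollary 3.4.** *Let $p(x)\equiv p$, and let $p\to0$ with $d/\log(1/p)\to\gamma\in[0,\infty]$. Then all large-sample limit points of $R_n$ and $s_n$ equal $p^{\beta+o(1)}$, where*
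$$
\beta=\max\Big\{\frac12,\ 1-\frac\gamma2\log\frac43\Big\}.
$$

The transition occurs at $d\approx3.48\log(1/p)$. The constant $4/3$ comes from the following lemma.

**Lemma 3.5.** *Let $Z,Z'$ be independent and uniform on a bounded convex set $K\subset\mathbb R^d$ with nonempty interior. Then*
$$
\mathbb P\big(\|Z-Z'\|\le\|Z\|\big)\ge\rho_d:=c\,d^{-4}(3/4)^{d/2}.
$$

To see its role, let $K$ be the Voronoi cell of a stored noisy point at the origin. A clean point $Z'$ that lands in $K$ is stored, and it removes from $K$ every $z$ with $\|z-Z'\|\le\|z\|$. By the lemma, about $V$ such points shrink the cell by a constant factor, whatever its shape. This gives the term $Vp$.

In higher dimensions, points stored around different noisy points also cut each other's cells. A spectral argument then gives the bound $C\sqrt p$, for $p$ down to roughly $(2/e)^d$. The two ranges overlap because $2/e<3/4$. This overlap is why Theorem 3.1 has no logarithmic factor.

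## 4 Conclusion

For distributions with a density, condensing replaces the guarantee $2R^*$ by $\Theta(\sqrt{R^*})$, and this worst case is reached in dimension logarithmic in $1/R^*$. It would be interesting to find the best constant in Theorem 3.1, and to know whether the smallest consistent subset also has relative size close to $\psi_d(p)$.

## A Appendix: Proofs and Discussion

### A.1 Limitations

All bounds take $n\to\infty$ for a fixed distribution. The constants are dimension-free, but the sample size needed to approach the bounds is not. We bound all limit points and do not prove that $R_n$ or $s_n$ converges. The constants and the powers of $\ell$ have not been optimized.

### A.2 Proof of Lemma 3.5

Let $\nu$ be the uniform law on $K$, and put $F(z)=\mathbb P(\|Z'-z\|\le\|z\|)$. We must bound $\mathbb EF(Z)$ from below.

**Step 1: from a probability to an exponential moment.** Fix $z\in K\setminus\{0\}$. By the Brunn–Minkowski inequality, $t\mapsto\mathbb P(\|Z'-z\|\le t)^{1/d}$ is concave on $[0,\infty)$. It is nondecreasing, vanishes at $0$, and is positive for $t>0$. Consequently
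$$
\phi(s)=\log\mathbb P(\|Z'-z\|^2\le s)
$$
is concave and nondecreasing, and $\phi(s)-\frac d2\log s$ is nonincreasing. Let $\lambda(z)$ be the right derivative of $\phi$ at $\|z\|^2$. Then $0\le\lambda(z)\|z\|^2\le d/2$, and
$$
\mathbb P(\|Z'-z\|^2\le s)\le F(z)\,e^{\lambda(z)(s-\|z\|^2)}\qquad(s>0).
$$
For every $\lambda'>\lambda(z)$, it follows that
$$
\begin{aligned}
\mathbb E\,e^{\lambda'(2z\cdot Z'-\|Z'\|^2)}
&=\int_0^\infty\lambda'e^{-\lambda'(s-\|z\|^2)}\,\mathbb P(\|Z'-z\|^2\le s)\,ds\\
&\le F(z)\,\frac{\lambda'}{\lambda'-\lambda(z)}\,e^{(\lambda'-\lambda(z))\|z\|^2}.
\end{aligned}\tag{1}
$$

**Step 2: grouping points by norm and slope.** Choose $r$ with $\mathbb P(\|Z\|\le r)=2/3$. The midpoint of a point of norm at most $r$ and a point of norm above $3r$ has norm above $r$. Brunn–Minkowski therefore gives $(1/3)^2\ge\frac23\,\mathbb P(\|Z\|>3r)$. Thus $\mathbb P(r<\|Z\|\le3r)\ge1/6$.

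Partition this part of $K$ into at most $Cd^2$ classes $D$, on each of which
$$
t\le\|z\|\le(1+1/d)\,t\qquad\text{and}\qquad k\le\lambda(z)t^2<k+1
$$
for some $t>0$ and some integer $0\le k\le d/2$. By Cauchy–Schwarz, $\sum_D\nu(D)^2\ge c/d^2$.

Fix a class of positive mass and set $\lambda'=(k+2)/t^2$. For $z\in D$, the right side of (1) is at most $3de^8F(z)$. For $z,z'\in D$ with directions $\theta,\theta'$,
$$
\lambda'(2z\cdot z'-\|z'\|^2)\ge(k+2)(2\theta\cdot\theta'-1-9/d)\ge(k+2)(2\theta\cdot\theta'-1)-27.
$$
Restrict the expectation in (1) to $Z'\in D$ and integrate over $z\in D$. This gives
$$
\int_DF\,d\nu\ge\frac cd\,\nu(D)^2\,\mathbb E\,e^{(k+2)(2\theta\cdot\theta'-1)},\tag{2}
$$
where $\theta,\theta'$ are now the directions of two independent uniform points of $D$.

**Step 3: comparison with the sphere.** For each integer $j\ge0$, we have $\mathbb E(\theta\cdot\theta')^j=\|\mathbb E\,\theta^{\otimes j}\|^2$. Averaging a tensor over rotations does not increase its norm. So each of these moments is smallest when the direction is a uniform unit vector $\Theta$. Expanding the exponential,
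$$
\mathbb E\,e^{(k+2)(2\theta\cdot\theta'-1)}\ge\mathbb E\,e^{(k+2)(2\Theta_1-1)}\ge\mathbb P(\Theta_1\ge1/2)\ge\frac{(3/4)^{d/2}}{2d}.
$$
For the last step, let $\omega_d$ be the volume of the unit ball. The cap has area at least $\omega_{d-1}(3/4)^{(d-1)/2}$, the area of its base, and the sphere has area $d\omega_d\le2d\omega_{d-1}$. Summing (2) over the classes proves the lemma. ∎

### A.3 Localization

Partition $\{f>0\}$ into countably many Borel sets, called *blocks*. On each block, $g^*$ is constant, $a\le f<2a$ for some $a>0$, and either $p=0$ or $q/2<p\le q$ for some $q\in\{1,\frac12,\frac14,\dots\}$. We discard null blocks.

For a block $A$, let $N=n\mu(A)$, so that $na|A|\le N$. Let $S_A$ index the stored points in $A$, and let $\mathcal N$ index all noisy training points in $A$. Define
$$
\bar s(A)=\limsup_n\frac{\mathbb E|S_A|}N,\qquad \underline R(A)=\liminf_n\mathbb P(g_n(X)\ne Y\mid X\in A).
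$$
The sequences involved lie in $[0,1]$, so Fatou's lemma gives
$$
\limsup_ns_n\le\sum_A\mu(A)\,\bar s(A),\qquad\liminf_nR_n\ge\sum_A\mu(A)\,\underline R(A).\tag{3}
$$
Until Section A.7, we fix a block with $p\le1/2$ and write $\ell=\ell(q)$. All $o(\cdot)$ terms refer to $n\to\infty$ with the distribution and the block fixed.

We measure distances by the *span* $u(x,y)=na\,\omega_d\|x-y\|^d$. The ball $B(x,v)=\{y:u(x,y)\le v\}$ has volume $v/(na)$. For fixed $x$ and any $\varphi\ge0$,
$$
\mathbb E\sum_{j:X_j\in A}\varphi(u(x,X_j))\le2\int_0^\infty\varphi,\qquad\mathbb E\sum_{j\in\mathcal N}\varphi(u(x,X_j))\le2q\int_0^\infty\varphi.\tag{4}
$$
Put $\xi_v(x)=na|B(x,v)\setminus A|\le v$. Apply the Lebesgue differentiation theorem to $1_{A^c}$ and $f1_{A^c}$, and then bounded convergence. For each fixed $v$, this gives:

- **(L1)** $\int_A\xi_v\,d\mu\to0$.
- **(L2)** The probability that a given training or test point lies in $A$ and has a training point outside $A$ within span $v$ tends to zero.

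Set $M=2^d/q$. A *guard* is a clean stored point in $A$ whose parent lies in $A$ within span $M$. The parent of a guard is noisy. A point of $\mathcal N$ is *prompt* if it is stored at its first examination, and *late* otherwise.

**Lemma A.1.**

1. *$R_n\le s_{n+1}$.*
2. *If $p=0$ on $A$, then $\bar s(A)=0$. Otherwise, $\mathbb E|S_A|\le3qN+\mathbb E\,\#\{\text{guards}\}+o(n)$.*
3. *The expected number of late points is at most $2q\,\mathbb E|S_A|$.*

*Proof.* For part 1, run CNN on $n+1$ points. If point $i$ is never stored, the output equals the output on the other $n$ points, and it classifies point $i$ correctly. Thus $R_n\le\mathbb P(i\in S_{n+1})$ for every $i$.

For part 2, take any fixed $M>0$. Consider the stored points in $A$ that have no parent within span $M$. Their pairwise spans exceed $M$, so the balls $B(X_i,M/2^d)$ around them are disjoint. By (L1), only an expected $o(n)$ training points in $A$ have less than half of this ball inside $A$. Comparing volumes, the expected number of these stored points is at most $2^{d+1}N/M+o(n)$.

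By (L2), an expected $o(n)$ points of $A$ have a parent outside $A$ within span $M$. Every other point of $S_A$ is noisy or is a guard. If $p=0$ on $A$, there are no such points, and we let $M\to\infty$. Otherwise we take $M=2^d/q$ and use $\mathbb E|\mathcal N|\le qN$.

For part 3, let $g$ be the classifier at the first examination of point $i\ge2$. It is independent of $(X_i,Y_i)$. Therefore
$$
\mathbb P(i\text{ is late})\le q\,\mathbb P\big(X_i\in A,\ g(X_i)\ne g^*(X_i)\big)\le2q\,\mathbb P\big(X_i\in A,\ g(X_i)\ne g^*(X_i)=Y_i\big).
$$
The last event implies $i\in S_A$. ∎

### A.4 Storage in Low Dimension

**Proposition A.2.** *If $q\le(3/4)^d$, then $\bar s(A)\le Cd^4Vq\ell\le CVq\ell^5$.*

*Proof.* The hypothesis gives $d\le4\ell$ and $\log M\le4\ell$. Since $\bar s(A)\le1$, we may assume that $q$ is below any chosen absolute constant. Write $\rho=\rho_d$.

**Step 1: the cell of a prompt point shrinks.** Condition on the first $i$ points, and suppose that point $i$ is prompt. For $i\le j\le n$, let $K^i_j$ be the set of $z\in B(X_i,M)$ whose unique nearest stored point is $X_i$ after step $j$ of the first pass. This set is convex. Put $v_j=na|K_j^i|\le M$ and $\xi=\xi_M(X_i)$.

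If point $j+1$ is clean and lands in $K^i_j\cap A$, it is stored. It then removes every $z$ with $\|z-X_{j+1}\|\le\|z-X_i\|$. Clean points have density at least $a/2$ on $A$. Given the first $j$ points, Lemma 3.5 with origin $X_i$ shows that the expected volume removed is at least
$$
\frac a2\Big(\rho|K_j^i|^2-|K^i_j|\,|K^i_j\setminus A|\Big).
$$
Let $m^i_j$ be the expectation of $v_j$ given the first $i$ points. It is nonincreasing in $j$, and Jensen's inequality gives
$$
m^i_{j+1}\le m^i_j-\frac{m^i_j(\rho m^i_j-\xi)}{2n}.
$$
As long as $m^i_j\ge2\xi/\rho$, this implies $1/m^i_{j+1}\ge1/m^i_j+\rho/(4n)$. Hence
$$
m^i_j\le\Phi(j-i)+\frac{2\xi}\rho,\qquad\text{where }\Phi(t)=\min\Big\{M,\frac{4n}{\rho t}\Big\},\quad\Phi(0)=M.\tag{5}
$$
For large $n$, we have $\sum_{t=0}^n\Phi(t)\le M+(4n/\rho)(1+\log M)\le Cn\ell/\rho$.

**Step 2: guards with a prompt parent.** Each point is prompt with probability at most $q\mu(A)$. Also, $\mu(K^i_j\cap A)\le2v_j/n$. By (5) and (L1), the expected number of these guards stored in the first pass is at most
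$$
\frac2n\sum_{i\le j<n}\mathbb E\big[1_{\{i\text{ prompt}\}}m^i_j\big]\le2q\mu(A)\sum_{t=0}^n\Phi(t)+o(n)\le\frac{CqN\ell}\rho+o(n).\tag{6}
$$

Now suppose that point $l$ becomes such a guard in a later pass. Then $X_l\in A\cap K^i_n$ for some prompt $i$. Point $l$ was not stored in the first pass, so deleting it changes neither the prompt points nor their cells at the end of that pass. The remaining $n-1$ points are independent of $X_l$ and have the law of the first $n-1$ points. The probability of this event is therefore at most
$$
\frac2n\sum_{i<n}\mathbb E\big[1_{\{i\text{ prompt}\}}m^i_{n-1}\big].
$$
Summing over $l$ and using (5) gives the right side of (6) again.

**Step 3: guards with a late parent.** Let $\mathcal A(d,\theta)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $\theta\in(0,\pi/2)$. Kabatiansky and Levenshtein (1978) proved that
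$$
\limsup_{d\to\infty}\frac{\log\mathcal A(d,\theta)}d\le(1+b)\log(1+b)-b\log b,\qquad b=\frac{1-\sin\theta}{2\sin\theta}.
$$
At $\theta=\pi/3$, the right side is $0.278\ldots<\log1.33$. By continuity, there is an absolute $\theta_0<\pi/3$ such that $\mathcal A(d,\theta_0)\le C\cdot1.33^d$ for all $d$.

Place a parent at the origin. If its guard $z$ is stored after its guard $z'$, then $\|z-z'\|>\|z\|$. The cosine of their angle is thus less than $\|z'\|/(2\|z\|)$. So a shell whose radii have ratio $2\cos\theta_0>1$ contains at most $C\cdot1.33^d$ guards of this parent. The spans in $(1,M]$ are covered by $C\ell$ such shells.

By (4), the expected total number of guards within span $1$ of their parent is at most $2qN$. Lemma A.1 now gives
$$
\mathbb E|S_A|\le\frac{CqN\ell}\rho+Cq\ell\,1.33^d\,\mathbb E|S_A|+o(n).
$$
Since $q\le(3/4)^d$, we have $1.33^d\le q^{-0.992}$. The coefficient of $\mathbb E|S_A|$ on the right is at most $Cq^{0.008}\ell$, which is at most $1/2$ for small $q$. Rearranging completes the proof. ∎

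### A.5 Storage in High Dimension

Put $\delta=\Gamma(d/2+1)(4/d)^{d/2}$. By Stirling's formula, $\delta\le C\sqrt d\,(2/e)^{d/2}$.

**Lemma A.3.** *Fix $v\ge1$. For all sufficiently large $n$, the following holds for every Borel set $D\subset A$. Let $Z_1,\dots,Z_m$, with $m\le n$, be independent points with densities at most $4a$ on $A$. The largest subset of these points that lies in $D$ and has pairwise spans above $v$ has expected size at most*
$$
CN\Big(\frac{\log^2(e+v|D|/|A|)}v+\delta\Big).
$$

*Proof.* Put $\pi=|D|/|A|$ and $\varepsilon=\max\{1/v,8\delta\}$. If $\pi\le\varepsilon$, the expected number of points in $D$ is at most $4\varepsilon N$, and we are done. So assume $\pi>\varepsilon$, which gives $\pi v>1$.

**Step 1: large sets contain many close pairs.** Let $T$ be the operator that averages a function over $B(x,v)$. Its Fourier multiplier takes the values $\Gamma(d/2+1)(2/t)^{d/2}J_{d/2}(t)$ for $t>0$. The Bessel function $J_{d/2}$ is positive on $(0,d/2]$ and is bounded by $1$ in absolute value (Watson, 1944). Thus $T+\delta\,\mathrm{Id}$ is positive semidefinite on $L^2(\mathbb R^d)$.

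Let $U\subset A$, and let $\eta_n=\|T1_A-1_A\|_1$, which tends to zero. Evaluating the quadratic form of $T+\delta\,\mathrm{Id}$ at $1_U-(|U|/|A|)1_A$ gives
$$
\langle1_U,T1_U\rangle\ge\frac{|U|^2}{|A|}-\delta|U|-2\eta_n.
$$
For large $n$, uniformly in $U$, it follows that
$$
|U|\ge\frac{\varepsilon|A|}2\quad\Longrightarrow\quad\langle1_U,T1_U\rangle\ge\frac{|U|^2}{2|A|}.\tag{7}
$$
Define $H(U)=\{x\in U:T1_U(x)\ge|U|/(4|A|)\}$. If $|U|>\varepsilon|A|$, then $|H(U)|\ge|U|/2$, since otherwise $U\setminus H(U)$ would violate (7).

**Step 2: containers.** Given a set $I$ of the points in $D$, start with $U=D$ and $J=\emptyset$. While $|U|>\varepsilon|A|$, do the following.

- If $I\cap H(U)$ is empty, remove $H(U)$ from $U$.
- Otherwise, add the point $x\in I\cap H(U)$ of least index to $J$, and remove $B(x,v)$ from $U$.

A step of the first kind removes at least half of the volume of $U$. A step of the second kind removes a fraction at least $v/(4na|A|)\ge v/(4N)$. So the procedure stops with
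$$
|J|\le k:=1+\frac{4N}v\log(\pi v).
$$
If the pairwise spans in $I$ exceed $v$, then $I\subset J\cup U$ throughout. Running the procedure on $J$ in place of $I$ repeats the same steps. The final set is therefore a function $U(J)$ of the indexed points in $J$ alone, and its volume is at most $\varepsilon|A|$.

**Step 3: counting.** Fix an index set $J$, and condition on its points, all lying in $D$. The number $W_J$ of other points in $U(J)$ is a sum of independent indicators with total mean at most $4\varepsilon N$. Its conditional exponential moment $\mathbb Ee^{W_J}$ is thus at most $e^{7\varepsilon N}$. The expected number of sets of at most $k$ points in $D$ is at most
$$
\sum_{j\le k}\frac{(4\pi N)^j}{j!}\le(4\pi v)^ke^{N/v}.
$$
By Jensen's inequality, the expected maximum of $W_J$ over these sets is at most $k\log(4\pi v)+N/v+7\varepsilon N$. Adding $k$, and using $N\ge v$ for large $n$, proves the lemma. ∎

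**Proposition A.4.** *$\bar s(A)\le C\sqrt q+C\delta(d+\ell)$.*

*Proof.* By (4), the expected number of guards within span $q^{-1/2}$ of their parent is at most $2\sqrt q\,N$. Divide the other guards into classes according to whether this span lies in $(v,2v]$, where $v=2^kq^{-1/2}<M$ and $k\ge0$. There are at most $C(d+\ell)$ classes.

A guard is closer to its parent than to any other point stored before it. So the guards of one class have pairwise spans above $v$. They all lie in
$$
D=A\cap\bigcup_{i\in\mathcal N}B(X_i,2v),
$$
and (4) gives $\mathbb E|D|\le4qv|A|$.

Condition on $\mathcal N$ and on the locations of its points. This fixes $D$. The other points are independent, with density at most $2a/(1-q)\le4a$ on $A$. By Lemma A.3 and the concavity of $x\mapsto\log^2(e+x)$, the expected size of the class is at most
$$
CN\Big(\sqrt q\;\frac{\log^2(e+4^{k+1})}{2^k}+\delta\Big).
$$
Sum over $k$ and apply Lemma A.1. ∎

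### A.6 A Lower Bound on the Error

We show that a small store cannot shield the neighborhoods of the noisy points it contains.

**Proposition A.5.** *If $\bar s(A)\le\sigma$ and $q\le\sigma\le1/8$, then*
$$
\underline R(A)\ge c\min\Big\{\frac q\sigma,\ \frac{(qV)^3}{(\sigma\ell)^2}\Big\}.
$$

*Proof.* Set
$$
v=\frac{\sigma\ell}q,\qquad w=\min\Big\{\frac1{128\sigma},\frac{V^3}{128^3v^2}\Big\},\qquad h=\frac1V\Big(\frac wv\Big)^{1/3}.
$$
Then $\sigma w\le1/128$ and $vh\le1/128$. Let $B_i=B(X_i,w)$ and $b_{ij}=|B_i\cap B_j|/|B_i|$.

Suppose that $X\in A$, that $B(X,w)$ contains no training point outside $A$, and that it contains exactly one point of $S_A$, which is noisy. Then $g_n(X)\ne g^*(X)$. If the ball contains $m$ points of $S_A$, of which $k$ are noisy, then $1_{\{k=m=1\}}\ge k-k(m-1)$. Taking expectations and using (L1) and (L2),
$$
\mathbb P\big(X\in A,\ g_n(X)\ne g^*(X)\big)\ge\frac wn\,\mathbb E|\mathcal N\cap S_A|-\frac{2w}n\,\mathbb E\sum_{j\in S_A}\ \sum_{i\in\mathcal N\setminus\{j\}}b_{ij}-o(1).\tag{8}
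$$
By Lemma A.1, $\mathbb E|\mathcal N\cap S_A|\ge qN/2-2q\sigma N-o(n)\ge qN/4-o(n)$.

The intersection of two unit balls whose centers are at distance $t\le2$ lies in a ball of radius $\sqrt{1-t^2/4}$. The weighted AM–GM inequality gives $1-t^2/4\le\frac34t^{-2/3}$. Hence
$$
b_{ij}\le\frac1V\Big(\frac w{u(X_i,X_j)}\Big)^{1/3}.
$$
By (4), the pairs with span at most $v$ contribute at most $3qNvh$ to the expected double sum in (8).

For the other pairs, let $O_j$ be the sum of $b_{ij}$ over $i\in\mathcal N$ with $u(X_i,X_j)>v$. Given $X_j$, this is a sum of independent terms in $[0,h]$. Its mean is at most $2naq|B_j|=2qw$. Thus $\mathbb E[e^{O_j/h}\mid X_j]\le e^{4qw/h}$. Set $\tau=4qw+h\log(1/\sigma)$. The inequality $x_+\le he^{x/h}$ gives $\mathbb E[(O_j-\tau)_+\mid X_j]\le h\sigma$. However $S_A$ depends on the data, we obtain
$$
\mathbb E\sum_{j\in S_A}O_j\le\tau\,\mathbb E|S_A|+Nh\sigma\le qN(4\sigma w+vh)+o(n),
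$$
where we used $\log(e/\sigma)\le\ell$.

Substituting in (8),
$$
\liminf_n\mathbb P\big(g_n(X)\ne g^*(X)\mid X\in A\big)\ge qw\Big(\frac14-8\sigma w-8vh\Big)\ge\frac{qw}8.
$$
Given $X\in A$ and the training set, the test label is clean with probability at least $1/2$. So $\underline R(A)\ge qw/16$. ∎

### A.7 Proofs of Theorems 3.1 and 3.3

On a block, replacing $p(x)$ by $q$ changes $\sqrt p$, $\psi_d(p)$ and $\ell(p)$ by at most constant factors. By (3) and $R_n\le s_{n+1}$, it suffices to bound $\bar s(A)$ from above and $\underline R(A)$ from below in terms of $q$.

Lemma A.1 covers blocks with $p=0$. If $q$ exceeds a fixed absolute constant, the bounds $\bar s(A)\le1$ and $\underline R(A)\ge q/2$ suffice. So assume that $q$ is small.

**Upper bounds.** Note that $2/e<0.74<3/4$. If $q\ge0.74^d$, then $\ell\le Cd$ and
$$
\delta(d+\ell)\le Cd^{3/2}(2/e)^{d/2}\le C\cdot0.74^{d/2}\le C\sqrt q.
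$$
Proposition A.4 then gives $\bar s(A)\le C\sqrt q$. If $q<0.74^d$, then $V\le q^{-0.48}$, and Proposition A.2 gives $\bar s(A)\le Cq^{0.52}\ell^5\le C\sqrt q$. This proves the upper bound in Theorem 3.1, whose last inequality is Jensen's.

For Theorem 3.3, use this bound when $qV^2\ge1$ and Proposition A.2 when $qV^2<1$.

**Lower bounds.** Proposition A.5 with $\sigma=C\sqrt q$ gives
$$
\underline R(A)\ge c\sqrt q\,\min\big\{1,(qV^2)^{3/2}\ell^{-2}\big\}.
$$
The hypothesis of the lower bound in Theorem 3.1 implies $qV^2\ge\ell^2$, so in that case $\underline R(A)\ge c\sqrt q$. If only $qV^2\ge1$, we get $\underline R(A)\ge c\,\psi_d(q)\ell^{-2}$.

If $qV^2<1$, take $\sigma=C\min\{\sqrt q,Vq\ell^5\}$. Then
$$
\underline R(A)\ge c\min\Big\{\frac1{V\ell^5},\frac{Vq}{\ell^{12}}\Big\}=\frac{c\,\psi_d(q)}{\ell^{12}}.\qquad∎
$$

### A.8 Proof of Theorem 3.2

**Construction.** Take a large integer $m\ge p^{-3}$. We use $2m$ sites: *hubs* $h_1,\dots,h_m$ and *spokes* $z_1,\dots,z_m$. Give each spoke $z_l$ a ranking $\pi_l$ of the hubs, so that in any set of at most three hubs, each member is ranked first by at least $m/4$ spokes. For large $m$, independent random rankings have this property with positive probability, by Hoeffding's inequality and a union bound.

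Assign to distinct sites the distances
$$
\|h_i-h_j\|=1+\eta(i+j),\qquad\|h_i-z_l\|=1+\eta(2m+\pi_l(i)),\qquad\|z_l-z_{l'}\|=1+4m\eta.
$$
For small $\eta>0$, these are realized in $\mathbb R^{2m-1}$ by perturbing a regular simplex. Let $X=\sum_{k\ge0}\epsilon^k\zeta_k$, where the $\zeta_k$ are independent uniform sites and $\epsilon$ is much smaller than $\eta$. Let $Y$ be independent of $X$, with $\mathbb P(Y=1)=p$. Then $X$ is atomless and $R^*=p$. Distance ties are broken by index.

Fix $k$ and take $n=\lceil1/p\rceil(2m)^k$. The *cluster* consists of the test point and the training points that share its digits $\zeta_0,\dots,\zeta_{k-1}$. We identify each of these points with its site $\zeta_k$. As $k\to\infty$, the number of training points in the cluster tends to a Poisson variable with mean $\lceil1/p\rceil$. All sites in the cluster are distinct, except with probability $O(1/(mp^2))=O(p)$. We work on this event.

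Points of the cluster are closer to each other than to any outside point. Once some hub of the cluster is stored, every other hub is classified by the stored hub of least index. Every unstored spoke is classified by the stored hub it ranks first.

**A bad event.** Let $\mathcal E$ be the event that:

- the cluster has exactly one noisy training point, and it is a hub;
- the next hub of the cluster in the sample order exists and has a smaller hub index.

As $k\to\infty$ and then $p\to0$, we have $\mathbb P(\mathcal E)\to1/(4e)$.

On $\mathcal E$, the noisy hub is stored at its first examination unless it is predicted to have label $1$. In that case no earlier point of the cluster was stored, so it is the first point of the cluster to receive this prediction. In the first pass, the label of the first such point is independent of its selection. This exception therefore has probability at most $p$.

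Outside the exception, at most three hubs of the cluster are ever stored. At most one point of the cluster is stored before the noisy hub, since one clean stored point classifies all the others correctly. After the next hub is examined, the stored hub of least index is clean, and no further hub is misclassified.

The site of the test point is uniform and independent of the training set and of the choice of cluster. With probability at least $1/8$, it is a spoke that ranks the noisy hub first among the stored hubs, and then $g_n(X)=1$. Hence
$$
\limsup_nR_n\ge\frac1{32e}-o(1)\qquad\text{as }p\to0.
$$
Since $1/(32e)>1/100$, the theorem follows. ∎
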